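# The type II error of the quadratic dependence test, to second order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achard (2006) showed that the independence test based on the quadratic measure of dependence has type II error $O(1/N)$ for every bandwidth. We express the logarithm of this error as an entropy minimum, precisely enough to resolve terms of order $\sqrt N$, at every alternative with a finite error exponent. The leading term is optimal and does not depend on the kernel. The bandwidth governs the second term. For smooth kernels, maximising the statistic over the bandwidth makes this term minimax on all Hölder classes at once, whereas the usual deterministic bandwidths lose a power of $N$.

**Keywords:** dependence measure, dHSIC, large deviations, permutation tests, bandwidth.

## 1 Introduction

Tests of independence have long been built by comparing a joint distribution with the product of its marginals. Achard (2006) studied a kernel version of this comparison for $K$ variables, the quadratic dependence. Up to normalisation, it is the HSIC of Gretton et al. (2005) when $K=2$, and the dHSIC of Pfister et al. (2018) in general. Achard proved that the test is consistent for every bandwidth, with type II error $O(1/N)$. She left open how much is gained by adjusting the bandwidth, and how to compute a good one.

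Since then, Rindt et al. (2020) have proved consistency under permutation calibration. Kim and Schrab (2023) and Liu et al. (2025) have bounded the power in terms of the kernel distance. Albert et al. (2022) and Li and Yuan (2024) have found the bandwidths that are optimal against alternatives approaching independence in $L^2$. These results do not determine the error at a fixed alternative.

That question goes back to Hoeffding (1965) and to the theory of Hodges–Lehmann efficiency (Nikitin, 1995). Zhu et al. (2021) showed that kernel one- and two-sample tests attain the optimal error exponent, the kernel affecting only an undetermined subexponential factor. Schmitt et al. (2026) studied the exponent for product hypotheses in finite-dimensional systems. Harsha et al. (2024, 2026) found the second-order term of one- and two-sample divergence tests on finite alphabets. For independence on $\mathbb R^K$, the null hypothesis is both infinite-dimensional and non-convex, so neither counting types nor convexity is enough.

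In this note we obtain the second-order behaviour for independence. Section 2 introduces the tests and an entropy minimum $I_h$. In Section 3 we show that the type II error $\beta_N$ with critical value $c$ satisfies
$$\log\beta_N=-N\,I_h\big((c+o(1))/\sqrt N\big),$$
and we evaluate this expression. We then address Achard's two questions on the bandwidth. All proofs are in the appendix.

## 2 Definitions of the measure, the rate function and the tests

### 2.1 The quadratic dependence

Let $\mathbf Y=(Y_1,\dots,Y_K)$, $K\ge2$, have law $P$ on $\mathbb R^K$. As in Achard (2006), the scale factors are known, and we absorb them into the variables. The kernel is $\kappa(x)=\int e^{itx}w(t)\,dt$, where $w$ is an even probability density that is positive almost everywhere. In Achard's notation, $\kappa=\mathcal K_2/\mathcal K_2(0)$.

Let $\mathcal H_h$ be the reproducing kernel Hilbert space of $\kappa_h(x,y)=\prod_k\kappa((x_k-y_k)/h)$. We identify a finite signed measure $\nu$ with $\int\kappa_h(\cdot,y)\,d\nu(y)\in\mathcal H_h$, whose squared norm is
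$$\|\nu\|_h^2=\iint\kappa_h\,d\nu\,d\nu=\int|\widehat\nu(t)|^2\prod_k h\,w(ht_k)\,dt .$$
The same notation is used in lower dimensions. This norm metrises weak convergence of probability laws. For a law $R$ with marginals $R_k$, put
$$R^\otimes=R_1\otimes\dots\otimes R_K,\qquad q_h(R)=\|R-R^\otimes\|_h .$$
The quadratic dependence is $\frac12(\mathcal K_2(0)/h)^Kq_h(P)^2$.

The norm $\|\cdot\|_h$ is bounded by the total variation norm $\|\cdot\|_1$, and both are multiplicative on tensor products. Telescoping once gives
$$|q_h(R')-q_h(R)|\le\|R'-R\|_h+\sum_k\|R_k'-R_k\|_h\le(K+1)\|R'-R\|_1. \tag{1}$$
Telescoping twice gives, in either norm,
$$\Big\|R'^{\otimes}-R^\otimes-\sum_k(R'_k-R_k)\otimes\bigotimes_{l\ne k}R_l\Big\|\le\frac{K-1}2\sum_k\|R'_k-R_k\|^2. \tag{2}$$

### 2.2 The rate function

Write $H(R|P)=\int\log(dR/dP)\,dR$ for the relative entropy. Let $q=\sum_{h\in\mathbb B}\lambda_hq_h$ be a convex combination over a finite set $\mathbb B$ of bandwidths.

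**Definition 2.1.** Put
$$I_q(\varepsilon)=\inf\{H(R|P):q(R)\le\varepsilon\},\qquad D=D(P)=\inf\{H(M|P):M\text{ a product law}\}.$$
We write $I_h$ when $q=q_h$. When $D<\infty$, we denote by $\mathcal M(P)$ the set of product laws attaining $D$.

For $K=2$, $D$ is the tumula information of Schmitt et al. (2026). For a product law $M$, the projection
$$\Pi_Mf=f-\sum_kE_M[f\mid Y_k]+(K-1)M(f)$$
removes the additive part of $f$.

**Lemma 2.1.**

1. Let $F$ be weakly closed. The infimum of $H(R|P)$ over $R\in F$ with $q(R)\le\varepsilon$ is attained when finite, and tends to its value at $0$ as $\varepsilon\downarrow0$. Thus $I_q(\varepsilon)\uparrow D$, and $D>0$ if $P$ is dependent. If $D<\infty$, then $\mathcal M(P)$ is compact and the minimisers for $I_q(\varepsilon)$ approach it as $\varepsilon\downarrow0$.
2. For $0\le t<1$, $\ I_q(\varepsilon+2(K+1)t)\le(1-t)I_q(\varepsilon)$.
3. Let $P=e^\ell\Lambda$, where $\Lambda$ is a finite product measure and $\ell=\sum_{h\in\mathbb B}f_h+g$, with $\|f_h\|_{\mathcal H_h}\le A\lambda_h$ and $g$ bounded. Then $I_q(\varepsilon)\ge D-A\varepsilon-\frac12\|g\|_\infty^2$.
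4. Let $P=e^gM/M(e^g)$, where $M$ is a product law, $\Pi_Mg=g$ and $\|g\|_\infty<1/(K-1)$. Then $\mathcal M(P)=\{M\}$ and $D=\log M(e^g)$.

Appendix A contains the proof.

### 2.3 Estimation and critical values

Let $\widehat P$ be the empirical law of an i.i.d. sample $\mathbf Y(1),\dots,\mathbf Y(N)$. Put
$$T_h=\sqrt N\,q_h(\widehat P),\qquad T_{\mathbb B}=\max_{h\in\mathbb B}T_h .$$
The test rejects independence when its statistic exceeds $c_N$. Fix $\alpha\in(0,1)$. We consider two calibrations.

* **Constant calibration.** Here $c_N=c>0$. This includes Achard's test. We set $c(M)=c$ for every product law $M$.
* **Permutation calibration.** Here $c_N$ is the $(1-\alpha)$-quantile of the statistic when the $K$ columns of the sample are permuted uniformly and independently. This test has level $\alpha$ for every $N$. We let $c(M)$ be the $(1-\alpha)$-quantile of $\|G_M\|$, where $G_M$ is the centred Gaussian element of $\mathcal H_h$ with $\operatorname{var}\langle f,G_M\rangle=M((\Pi_Mf)^2)$.

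**Lemma 2.2.** The permutation critical value has the following properties, for deterministic samples.

1. If $\mathbb B$ has one element, or if $\kappa$ is nonincreasing on $[0,\infty)$, then $c_N\le CK/\alpha$ with $C$ absolute.
2. For $T_h$ with $h$ fixed, if $N\to\infty$ and $\widehat P^\otimes\to M$ weakly, then $c_N\to c(M)$. Moreover $c(M)>0$ if at least two marginals of $M$ are nondegenerate.
3. For $T_h$ with $h=h_N$, if $\kappa\ge0$ and $\max_k\|\widehat P_k\|_h\to0$, then $c_N\to1$.

Appendix B contains the proof.

## 3 Asymptotic properties

Let $\beta_N(P)$ be the probability of accepting independence under $P$. We first bound it for every sample size, then find its second-order behaviour, and finally turn to the bandwidth.

### 3.1 A power bound under dependence

**Theorem 3.1.** Consider the test based on $T_{\mathbb B}$, with $c_N\le\bar c$. For every $P$, every $N\ge3$ and every convex combination $q$ of $(q_h)_{h\in\mathbb B}$,
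$$\beta_N(P)\le2\exp\Big\{-\big(N-\lceil\sqrt N\rceil\big)\,I_q\Big(\frac{\bar c+4K^2}{\sqrt N}\Big)\Big\}. \tag{3}$$
For fixed $h$ and either calibration, $N^{-1}\log\beta_N(P)\to-D(P)$. Every sequence of level $\alpha$ tests satisfies $\liminf N^{-1}\log\beta_N(P)\ge-D(P)$.

This is proved in Appendix C. The two limit statements are the analogues for independence of the results of Zhu et al. (2021).

The bound (3) replaces Achard's Chebyshev bound and already has the exact exponent. By (1) and Pinsker's inequality,
$$I_h(\varepsilon)\ge\frac{(q_h(P)-\varepsilon)_+^2}{2(K+1)^2},$$
so (3) also contains a sub-Gaussian bound in terms of the quadratic dependence.

The exponent is the same for all kernels. When $D(P)<\infty$, we therefore compare tests through their *deficiency*
$$\Delta_N(P)=\log\beta_N(P)+ND(P).$$

### 3.2 Second-order behaviour of the test

The next theorem is the main result. It assumes no density, smoothness or moments.

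**Theorem 3.2.** Fix $h$ and either calibration, and let $0<D(P)<\infty$. Let $c_-$ and $c_+$ be the infimum and supremum of $c(M)$ over $\mathcal M(P)$. For every $b>c_+$ and all large $N$,
$$\log\beta_N(P)\le-N\,I_h(b/\sqrt N).$$
For every $a\in(0,c_-)$ and all large $N$,
$$\log\beta_N(P)\ge-N\,I_h(a/\sqrt N).$$

This is proved in Appendix D. For Achard's test $c_-=c_+=c$, and these two inequalities are the meaning of the formula in the introduction. For the permutation test, the relevant critical value is the one at the nearest product law, which is usually different from $P^\otimes$.

To evaluate the formula, define
$$S_h(P)=\inf\{\|f\|_{\mathcal H_h}:e^{-f}P\text{ is a product measure}\},\qquad\inf\emptyset=\infty .$$

**Corollary 3.3.** Suppose in addition that every $M\in\mathcal M(P)$ has the same null sets as $P$. This holds whenever $P=e^\ell\Lambda$ with $\ell$ bounded and $\Lambda$ a product measure. Then
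$$\Delta_N(P)/\sqrt N\longrightarrow c_+S_h(P)\in(0,\infty].$$
In particular, for every dependent $P$ with $S_h(P)<\infty$,
$$\log\beta_N(P)=-ND(P)+c_+S_h(P)\sqrt N+o(\sqrt N).$$

For example, with $\kappa(x)=e^{-|x|}$, every smooth positive density on a closed cube has $S_h<\infty$.

No other test improves uniformly on the constant attained by the permutation test, even if the nearest product law is known in advance.

**Proposition 3.4.** Let $M$ be a product law whose permutation constant $c(M)$ is positive, and let $0<\gamma<1$. For every sequence of tests with level $\alpha$ at $M$, there is a dependent $P$ with $\mathcal M(P)=\{M\}$ and $S_h(P)<\infty$ such that
$$\limsup\Delta_N(P)/\sqrt N\ge\gamma\,c(M)S_h(P).$$

Both statements are proved in Appendix E. Theorem 3.2 also applies when $S_h=\infty$, as happens for Gaussian alternatives (Appendix F).

**Corollary 3.5.** Let the kernel be Gaussian, and let $P$ be Gaussian with a non-diagonal precision matrix $\Omega$. For fixed $h$ and either calibration,
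$$D(P)=\frac12\log\frac{\prod_k\Omega_{kk}}{\det\Omega},\qquad\Delta_N(P)\asymp\sqrt N\,(\log N)^{1+K/4}.$$

### 3.3 Minimax rate and choice of the bandwidth

In this subsection we assume that $\kappa$ is nonincreasing on $[0,\infty)$, that $w$ is continuous with $w(0)>0$, and that $|t|^pw(t)$ is bounded for every $p\ge0$. Achard's Gaussian and square Cauchy kernels satisfy these conditions.

Fix $s,L>0$, put $r=\lfloor s\rfloor+1$, and write $\nabla_u\ell=\ell(\cdot+u)-\ell$. Let $\mathcal P_s$ be the set of laws $e^\ell\Lambda$, where $\Lambda$ is any finite product measure and $\ell$ is continuous, vanishes outside $[-1,2]^K$, and satisfies
$$\|\ell\|_\infty\le L,\qquad\|\nabla^r_u\ell\|_\infty\le L|u|^s\quad(u\in\mathbb R^K).$$
This is the Hölder–Zygmund condition of order $s$. Put
$$\rho_N=\begin{cases}\sqrt N,&s>K/2,\\ \sqrt N\log N,&s=K/2,\\ N^{K/(2s+K)},&s<K/2.\end{cases}$$

**Theorem 3.6.** There is a constant $C=C(K,s,L,\alpha,\kappa)$ such that the following hold for large $N$.

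1. Every level $\alpha$ test has $\sup_{\mathcal P_s}\Delta_N\ge\rho_N/C$.
2. The permutation test based on $T_{\mathbb B}$, with $\mathbb B=\{2^{-j}:0\le j\le K^{-1}\log_2N\}$, has $\sup_{\mathcal P_s}\Delta_N\le C\rho_N$.
3. The test based on $T_h$, with $h=N^{-\theta}$, $0\le\theta<1/K$, and either calibration, has
$$\sup_{\mathcal P_s}\Delta_N=N^{\max\{(1+K\theta)/2,\ 1-2s\theta\}+o(1)} .$$

This is proved in Appendix G.

Part 3 quantifies the gain from adjusting the bandwidth. A fixed bandwidth has worst-case deficiency $N^{1-o(1)}$. The best power in this range is $h=N^{-1/(4s+K)}$, which gives $N^{(2s+K)/(4s+K)+o(1)}$. For every $s$ and $K$, this still exceeds $\rho_N$ by a power of $N$.

Part 2 is a rule that attains $\rho_N$: normalise the kernel to equal one at the origin, and take the bandwidth that maximises the statistic. The rule uses neither $s$ nor $L$, and one evaluation costs $O(KN^2\log N)$ operations. Such a maximum was proposed for two-sample testing by Sriperumbudur et al. (2009). The contribution here is its optimality.

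## 4 Conclusion

The type II error of the quadratic dependence test decays with the optimal exponent for every bandwidth. Its second-order behaviour is given by an entropy minimum, and by the explicit constant $c_+S_h(P)$ when that is finite. Over Hölder classes the best possible deficiency has order $\sqrt N$ exactly when $s>K/2$, and maximising over the bandwidth attains the best order for every $s$. These results assume known scale factors and, for permutation tests, the full permutation distribution.

## Appendix

Constants $C$ and $c'$ may change from line to line.

### A. Proof of Lemma 2.1

*Part 1.* The function $q$ is weakly continuous and vanishes exactly on product laws. The level sets of $H(\cdot|P)$ are weakly compact. All the assertions follow by extracting convergent subsequences of minimisers.

*Part 2.* Replace $R$ by $(1-t)R+tP$, and use (1) and the convexity of $H(\cdot|P)$.

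*Part 3.* If $H(R|P)<\infty$, the chain rule gives
$$H(R|P)=H(R^\otimes|P)+H(R|R^\otimes)-(R-R^\otimes)(\ell).$$
With $x=\|R-R^\otimes\|_1$, Pinsker's inequality bounds this below by $D+x^2/2-Aq(R)-x\|g\|_\infty$. Minimise over $x$.

*Part 4.* For a product law $R\ll M$,
$$H(R|P)=\log M(e^g)+\sum_kH(R_k|M_k)-R(g).$$
In the expansion (2) of $R$ about $M$, the constant and linear terms integrate $g$ to zero. Pinsker's inequality then gives $R(g)\le(K-1)\|g\|_\infty\sum_kH(R_k|M_k)$. So $M$ is the only minimiser. ∎

### B. Proof of Lemma 2.2

Let $\widehat P^\pi$ be the empirical law of the permuted sample. Its marginals are the $\widehat P_k$, and its mean is $\widehat P^\otimes$.

*Part 1.* For fixed points $z_1,\dots,z_n$ and independent uniform signs $\epsilon_i$, we first show
$$E\max_{h\in\mathbb B}\Big\|\sum_i\epsilon_i\delta_{z_i}\Big\|_h\le C\sqrt n. \tag{4}$$
The squared norm is $n(1+Z_h)$, where $Z_h=n^{-1}\sum_{i\ne j}\epsilon_i\epsilon_j\kappa_h(z_i,z_j)$ and $EZ_h^2\le2$. This settles the case of one bandwidth.

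If $\kappa$ is monotone, then $F(h)=n^{-2}\sum_{i\ne j}\kappa_h(z_i,z_j)$ is nondecreasing with values in $[0,1]$, and $E(Z_h-Z_{h'})^2\le2|F(h)-F(h')|$. Bonami's inequality, $EZ^4\le81(EZ^2)^2$ for quadratic forms in signs, gives
$$E(Z_h-Z_{h'})^4\le324\,|F(h)-F(h')|^2.$$
Under this increment condition, Theorem 10.2 of Billingsley (1999) gives $\Pr(\max_h|Z_h-Z_{\min\mathbb B}|\ge x)\le Cx^{-4}$, with $C$ absolute. This proves (4).

Now fix $k\ge2$. Let $x_i$ be the first $k-1$ coordinates of the $i$-th permuted point, and $z_i$ its $k$-th coordinate. Put
$$\nu_k=\frac1N\sum_i\delta_{(x_i,z_i)}-\frac1{N^2}\sum_{i,j}\delta_{(x_i,z_j)}.$$
Telescoping gives $q_h(\widehat P^\pi)\le\sum_{k\ge2}\|\nu_k\|_h$.

Let $\tau$ be an independent uniform pairing of $\{1,\dots,N\}$, omitting one index if $N$ is odd. The measure
$$\frac1N\sum_{\{i,j\}\in\tau}(\delta_{x_i}-\delta_{x_j})\otimes(\delta_{z_i}-\delta_{z_j})$$
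has $\tau$-average $\nu_k$ for odd $N$, and $\frac N{N-1}\nu_k$ for even $N$. Exchanging $z_i$ and $z_j$ within a pair preserves the law and changes the sign of one summand. We may therefore insert independent signs.

Expand the products into four sums. Jensen's inequality and (4) give $E\max_h\|\nu_k\|_h\le C/\sqrt N$. The permuted statistic thus has mean at most $CK$, and Markov's inequality concludes.

*Part 2.* We use the rank coupling of Hájek (1961). Take independent uniform variables $U_{ik}$, and let $\pi_k(i)$ be the rank of $U_{ik}$ in column $k$. Let $Z_{ik}$ be the quantile of $\widehat P_k$ at $\pi_k(i)/N$, and $X_{ik}$ the quantile of $M_k$ at $U_{ik}$. Then $(Z_i)$ is the permuted sample, $(X_i)$ is i.i.d. with law $M$, and $Z_{1k}\to X_{1k}$ almost surely.

Put $\xi_{ik}=\delta_{Z_{ik}}-\widehat P_k$ and $\xi'_{ik}=\delta_{X_{ik}}-M_k$. Since $\sum_i\xi_{ik}=0$,
$$\sqrt N(\widehat P^\pi-\widehat P^\otimes)=\sum_{|J|\ge2}\Big(\frac1{\sqrt N}\sum_i\bigotimes_{k\in J}\xi_{ik}\Big)\otimes\bigotimes_{k\notin J}\widehat P_k ,$$
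where $J$ runs over subsets of $\{1,\dots,K\}$.

The identity $\sum_i\xi_{ik}=0$ and exchangeability show that $E\langle\xi_{1k},\xi_{2k}\rangle$ and $E\langle\xi_{1k},\xi'_{2k}\rangle$ are $O(1/N)$. Also $E\langle\xi'_{1k},\xi'_{2k}\rangle=0$. The columns are independent, so replacing $\xi$ by $\xi'$ in the bracket causes a mean square error
$$E\Big\|\bigotimes_{J}\xi_{1k}-\bigotimes_J\xi'_{1k}\Big\|_h^2+O(N^{1-|J|})\to0 .$$
We may then replace $\widehat P_k$ by $M_k$. The result is the functional $f\mapsto N^{-1/2}\sum_i\Pi_Mf(X_i)$, which converges in law to $G_M$ by the central limit theorem in Hilbert space.

Either $G_M=0$, or $\|G_M\|$ has a continuous, strictly increasing distribution function on $[0,\infty)$. In both cases the quantiles converge. The terms indexed by different $J$ are uncorrelated, and the term $J=\{k,l\}$ is nonzero when $M_k$ and $M_l$ are nondegenerate. This gives $c(M)>0$.

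*Part 3.* Put $a_k=\|\widehat P_k\|_h^2$ and $b_k=(Na_k-1)/(N-1)\in[0,a_k]$. The permuted statistic $T$ satisfies
$$ET^2=1-\prod_ka_k-(N-1)\Big(\prod_ka_k-\prod_kb_k\Big).$$
Since $(N-1)(a_k-b_k)\le1$, we get $|ET^2-1|\le(K+1)\max_ka_k\to0$. It remains to show that $\operatorname{var}T\to0$.

The random transposition walk has spectral gap $2/N$ (Diaconis and Shahshahani, 1981). Tensorising over the columns gives
$$\operatorname{var}T\le\frac1{2N}\sum_{k,i,j}E(T-T^{kij})_+^2,$$
where $T^{kij}$ is computed after exchanging the $k$-th coordinates of $Z_i$ and $Z_j$.

Write $T=\sqrt N(\widehat P^\pi-\widehat P^\otimes)(f)$ with $\|f\|_{\mathcal H_h}\le1$. Then $(T-T^{kij})_+^2$ is at most $4/N$ times the sum of $f^2$ at the two old and the two new points. Averaged over $(i,j)$, each of these four terms is $R(f^2)$ for a law $R$ with marginals $\widehat P_k$. For such a law,
$$R(f^2)\le\Big(\iint\kappa_h^2\,dR\,dR\Big)^{1/2}\le\sqrt{a_1}.$$
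Hence $\operatorname{var}T\le8K\sqrt{a_1}\to0$. ∎

### C. Proof of Theorem 3.1

We combine the conditioning argument of Csiszár (1984) with an idea from finite de Finetti theorems and correlation rounding (see Raghavendra and Tan, 2012). Fixing a few observations nearly fixes the empirical marginals, and this makes the acceptance region nearly convex.

**Lemma C.1.** Let $A$ be an event, invariant under reordering the observations, on which $q(\widehat P)\le\varepsilon$. For each $k$, let $u_k$ be a measurable map from $\mathbb R^K$ to a finite set of finite measures on $\mathbb R$. Let $v>0$. Suppose that, on $A$, the measure $\int u_k\,d\widehat P$ is constant and
$$\int\|\delta_{y_k}-u_k(y)\|_h^2\,d\widehat P(y)\le v\qquad(1\le k\le K,\ h\in\mathbb B).$$
Then for $1\le m<N$,
$$P^N(A)\le2\exp\Big\{-(N-m)\,I_q\Big(\varepsilon+\frac{K(K-1)v}m+\frac{2(K+1)m}N\Big)\Big\}.$$

*Proof.* Assume $P^N(A)>0$. Put
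$$p_k=\int u_k\,d\widehat P+\frac1m\sum_{n\le m}\big(\delta_{Y_k(n)}-u_k(\mathbf Y(n))\big),\qquad V=\sum_{h,k}\lambda_h\|\widehat P_k-p_k\|_h^2 .$$
On $A$, $p_k$ depends only on the first $m$ observations. Given $\widehat P$, these observations are drawn without replacement from the sample. Hence $E[V\mid A]\le Kv/m$, and $A\cap\{V\le2Kv/m\}$ has probability at least $P^N(A)/2$.

By Fubini's theorem, we can fix the first $m$ observations so that the section $B$ of this event has $P^{N-m}(B)\ge P^N(A)/2$. The law $\mu=P^{N-m}(\cdot\mid B)$ is exchangeable. Let $R$ be the law of one observation under $\mu$. Relative entropy with respect to a product measure is superadditive, so
$$(N-m)H(R|P)\le H(\mu|P^{N-m})=-\log P^{N-m}(B).$$

It remains to bound $q(R)$. Put $\bar R=E_\mu\widehat P$, so that $\|\bar R-R\|_1\le2m/N$. We have
$$\bar R-\bar R^\otimes=E_\mu(\widehat P-\widehat P^\otimes)+E_\mu(\widehat P^\otimes-\bar R^\otimes).$$
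Apply (2) to the last term, whose linear part has mean zero. The mean $\bar R_k$ minimises the mean square distance to $\widehat P_k$, and $p_k$ is constant on $B$. Therefore
$$q(\bar R)\le\varepsilon+\frac{K-1}2E_\mu V\le\varepsilon+\frac{K(K-1)v}m .$$
Inequality (1) completes the proof. ∎

To obtain (3), take $A=\{T_{\mathbb B}\le\bar c\}$, $u_k=0$, $v=1$ and $m=\lceil\sqrt N\rceil$, and note that $K(K-1)+4(K+1)\le4K^2$. Lemmas 2.1(1) and 2.2(1) then give $\limsup N^{-1}\log\beta_N\le-D$.

For the converse, suppose $D<\infty$ and take $M\in\mathcal M(P)$. A level $\alpha$ test accepts under $M$ with probability at least $1-\alpha$. The constant calibration also accepts under $M$ with probability bounded below for large $N$. This follows from (1) and the central limit theorem, because a centred Gaussian law charges every ball about the origin.

For any $\eta>0$, the law of large numbers gives $dM^N/dP^N\le e^{N(D+\eta)}$ with $M^N$-probability tending to one. Hence $\beta_N\ge c'e^{-N(D+\eta)}$ for large $N$. ∎

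### D. Proof of Theorem 3.2

By Lemma 2.1(1) and (2), for $0<x<x'$ there is $\delta>0$ such that, for large $N$,
$$NI_h(x/\sqrt N)\ge NI_h(x'/\sqrt N)+\delta\sqrt N. \tag{5}$$

**Upper bound.** Choose $c_+<b'<b''<b$. By Lemma 2.2(2) and the compactness of $\mathcal M(P)$, there is an open set $O\supset\mathcal M(P)$ such that $c_N\le b'$ whenever $\widehat P\in O$ and $N$ is large.

The critical values are bounded. By Sanov's theorem and Lemma 2.1(1) with $F=O^c$, the probability of accepting while $\widehat P\notin O$ is eventually at most $e^{-N(D+\delta')}$, for some $\delta'>0$.

Fix $\eta>0$. Let $C_0$ be the complement of a cube so large that
$$P^N(\widehat P(C_0)>\eta)\le2^NP(C_0)^{\eta N}\le e^{-N(D+1)}.$$
Partition the cube into cells $C_1,\dots,C_J$, with points $y^j\in C_j$, such that $\|\delta_{y_k}-\delta_{y^j_k}\|_h^2\le\eta$ for all $y\in C_j$ and all $k$. Set $u_k=\delta_{y_k^j}$ on $C_j$ for $j\ge1$, and $u_k=0$ on $C_0$.

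Split $\{T_h\le b',\ \widehat P(C_0)\le\eta\}$ according to the cell counts. There are at most $(N+1)^J$ pieces, and Lemma C.1 applies to each with $v=2\eta$ and $m=\lceil\sqrt{\eta N}\rceil$. For large $N$, their total probability is at most
$$2(N+1)^J\exp\big\{mD-NI_h\big((b'+C\sqrt\eta)/\sqrt N\big)\big\},$$
where $C$ depends only on $K$.

Take $\delta$ from (5) for the pair $(b'',b)$. Choose $\eta$ so that $b'+C\sqrt\eta\le b''$ and $D\sqrt\eta\le\delta/2$. Since $I_h\le D$, all three contributions are $o(\exp\{-NI_h(b/\sqrt N)\})$.

**Lower bound.** The following lemma holds along any subsequence of sample sizes.

**Lemma D.1.** Suppose that $R_N$ converges weakly to a product law $M$, that $H(R_N|P)$ is bounded, and that $\limsup\sqrt Nq_h(R_N)<c(M)$. Then
$$\log\beta_N(P)\ge-NH(R_N|P)-o(\sqrt N).$$

*Proof.* The map $\Phi(y)=(\delta_y,\delta_{y_1},\dots,\delta_{y_K})$ into the direct sum of the Hilbert spaces is bounded and continuous. Put $\Xi_N=\sqrt N\int\Phi\,d(\widehat P-R_N)$. Let $W(x)\in[0,1]$ be a smooth function of $\|x\|^2$, with $W(0)=1$ and $W(x)=0$ for $\|x\|\ge\eta$.

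If $W(\Xi_N)>0$, then (1) gives $T_h\le\sqrt Nq_h(R_N)+(K+1)\eta$. Along any sequence of such samples $\widehat P^\otimes\to M$, so $c_N\to c(M)$ uniformly over them. For small $\eta$ and large $N$, all these samples are accepted.

Under $R_N^N$, $\Xi_N$ converges in law to a centred Gaussian element $\Xi$. Indeed, couple each observation with one of law $M$ so that their images under $\Phi$ differ by $o(1)$ in mean square. The two normalised, centred sums then differ by $o(1)$ in mean square, and the usual central limit theorem applies. Thus
$$z_N:=EW(\Xi_N)\to EW(\Xi)>0.$$

Let $\Xi_N'$ be $\Xi_N$ without its first summand. The gradient of $W$ is bounded, Lipschitz and odd, so $E\nabla W(\Xi'_N)\to E\nabla W(\Xi)=0$ in norm. By Taylor's formula, uniformly in $y$,
$$E[W(\Xi_N)\mid\mathbf Y(1)=y]=EW(\Xi'_N)+o(N^{-1/2})=z_N+o(N^{-1/2}).$$

The law $\mu=z_N^{-1}W(\Xi_N)R_N^N$ is therefore carried by the acceptance region, and under it each observation has density $1+o(N^{-1/2})$ with respect to $R_N$, uniformly. Since $\int|\log(dR_N/dP)|\,dR_N\le H(R_N|P)+2/e$,
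$$-\log\beta_N\le H(\mu|P^N)\le-\log z_N+NE_\mu\log\frac{dR_N}{dP}(\mathbf Y(1))=NH(R_N|P)+o(\sqrt N).\qquad∎$$

Now take $a<a'<c_-$, and let $R_N$ attain $I_h(a'/\sqrt N)$. Every subsequence has a further subsequence converging to a member of $\mathcal M(P)$. Lemma D.1 gives $\log\beta_N\ge-NI_h(a'/\sqrt N)-o(\sqrt N)$, and (5) finishes the proof. ∎

### E. Proofs of Corollary 3.3 and Proposition 3.4

**Corollary 3.3.** Suppose first that $P=e^\ell\Lambda$ with $\ell$ bounded. Then $D\le2\|\ell\|_\infty$, by comparison with the normalised $\Lambda$. Minimising over one marginal shows that every $M\in\mathcal M(P)$ satisfies
$$dM_k/d\Lambda_k\propto\exp\Big(\int\ell\,d\bigotimes_{l\ne k}M_l\Big).$$
So $M$ and $P$ have the same null sets.

Lemma 2.1(3) gives $I_h(\varepsilon)\ge D-S_h\varepsilon$. With Theorem 3.2 this yields $\limsup\Delta_N/\sqrt N\le c_+S_h$. With Lemma 2.1(2) it yields $S_h\ge D/(2K+2)>0$.

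For the lower bound, fix $M\in\mathcal M(P)$. As $P$ is dependent, $M$ has two nondegenerate marginals, so $c(M)>0$. Now put $\ell=\log(dP/dM)$. Then $\ell\in L^1(M)$ and $M(\ell)=-D$. Define
$$S'=\sup\{M(g\ell):\ g\text{ bounded},\ \Pi_Mg=g,\ \|gM\|_h\le1\}.$$

We claim that $S'\ge S_h$. If $S'<\infty$, the Hahn–Banach and Riesz theorems give $f$ with $\|f\|_{\mathcal H_h}\le S'$ and $M(g(\ell-f))=0$ for every bounded $g=\Pi_Mg$. Since $\Pi_M$ is a symmetric projection that preserves boundedness, $\Pi_M(\ell-f)=0$. So $\ell-f$ is additive, and $e^{-f}P=e^{\ell-f}M$ is a product measure. This proves the claim.

Take $g$ as in the definition of $S'$, and $0<a<c(M)$. For large $N$, $R_N=(1+ag/\sqrt N)M$ is a law with the marginals of $M$. It satisfies $q_h(R_N)\le a/\sqrt N$ and
$$H(R_N|P)=H(R_N|M)-R_N(\ell)=D-aM(g\ell)/\sqrt N+O(1/N).$$
Lemma D.1 gives $\liminf\Delta_N/\sqrt N\ge aM(g\ell)$. Take the supremum over $g$, $a$ and $M$. ∎

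**Proposition 3.4.** Let $\varphi$ be the probability that the test accepts, given the sample. For $P$ as in Lemma 2.1(4), the normalising constant cancels:
$$e^{\Delta_N(P)}=E_M\Big[\varphi\,\exp\sum_ng(\mathbf Y(n))\Big]. \tag{6}$$

We have $\Pr(\|G_M\|>\gamma c(M))>\alpha$. By separability there are finitely many unit vectors $f_i\in\mathcal H_h$ with
$$\Pr\big(\max_i\langle f_i,G_M\rangle>\gamma c(M)\big)>\alpha.$$
Discard those with $\Pi_Mf_i=0$ almost surely. Put $a=1/(2K^2)$ and $P_i\propto\exp(a\Pi_Mf_i)M$. Since $\|\Pi_Mf_i\|_\infty\le2K$, Lemma 2.1(4) applies. Moreover $D(P_i)>0$ and $S_h(P_i)\le a$.

By the central limit theorem, the event $\max_i\sum_n\Pi_Mf_i(\mathbf Y(n))>\gamma c(M)\sqrt N$ eventually has $M^N$-probability at least $\alpha+\delta$, for some $\delta>0$. Since $E_M\varphi\ge1-\alpha$, formula (6) gives
$$\sum_ie^{\Delta_N(P_i)}\ge\delta\, e^{a\gamma c(M)\sqrt N}.$$
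One of the finitely many $P_i$ therefore has the required property. ∎

### F. Proof of Corollary 3.5

Centre and rescale the coordinates so that $\Omega_{kk}=1$. The bandwidth then differs between coordinates, which affects only the constants below.

Let $M$ be the standard Gaussian law, $\ell(y)=-\sum_{k<l}\Omega_{kl}y_ky_l$ and $D_0=-\frac12\log\det\Omega$. For some $\delta\in(0,1)$ we have $\ell(y)\le(1-\delta)|y|^2/2$. Whenever $H(R|P)<\infty$,
$$H(R|P)=D_0+H(R|M)-R(\ell).$$
A product law $R$ with mean $m$ has $R(\ell)=\ell(m)$ and $H(R|M)\ge|m|^2/2$. Hence $D=D_0$ and $\mathcal M(P)=\{M\}$. By Theorem 3.2, it suffices to prove that
$$D-I_h(\varepsilon)\asymp\varepsilon\,(\log(1/\varepsilon))^{1+K/4}\qquad(\varepsilon\to0).$$

*Lower bound.* Let $r^2=K^{-1}\log(1/\varepsilon)$ and $\ell_r=\ell\,1_{[-r,r]^K}$. Then $\|\ell_r\|_2\asymp r^{2+K/2}$. The measure $\nu=c'\varepsilon\,\ell_r\,dy/\|\ell_r\|_2$ has zero marginals, and $\|\nu\|_h\le\varepsilon$ for small $c'$.

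On the cube, the density of $M$ is at least a constant times $\sqrt\varepsilon$. So $R=M+\nu$ is a law for small $\varepsilon$, and the chi-square bound gives $H(R|M)=O(\varepsilon^{3/2})$. Finally $R(\ell)=c'\varepsilon\|\ell_r\|_2$, which has the required order.

*Upper bound.* Let $r^2=C_1\log(1/\varepsilon)$ with $C_1$ large. Let $\gamma_k$ be the $k$-th kernel, normalised to be a density. Put
$$v_k=1_{[-r,r]}*\gamma_k,\qquad f(y)=\ell(y)\prod_kv_k(y_k).$$
Convolution with $\gamma_k$, or with $y\gamma_k(y)$, maps $L^2$ boundedly into the one-dimensional kernel space, as one sees on Fourier transforms. So $v_k$ and $yv_k$ have norms $O(r^{1/2})$ and $O(r^{3/2})$. Hence $\|f\|_{\mathcal H_h}\le Cr^{2+K/2}$.

Let $R$ attain $I_h(\varepsilon)$. Since $H(R|P)\le D$, its second moments are bounded. Hence $m_k=R(y_kv_k(y_k))$ is bounded and $R_k(v_k)\to1$. For small $\varepsilon$ it follows that
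$$R^\otimes(f)\le\ell(m)+o(1)|m|^2\le|m|^2/2.$$

Apply the inequality $H(R|M)\ge R(F)-\log M(e^F)$ to $F=\ell-f+\sum_km_ky_kv_k(y_k)$. On $[-r/2,r/2]^K$ we have $F=m\cdot y+O(e^{-c'r^2})$. Elsewhere, $F\le(1-\delta)|y|^2/2+|m||y|$. Thus $\log M(e^F)\le|m|^2/2+O(e^{-c'r^2})$, and
$$H(R|M)-R(\ell)\ge\frac{|m|^2}2-R(f)-O(e^{-c'r^2})\ge-\varepsilon\|f\|_{\mathcal H_h}-O(\varepsilon).\qquad∎$$

### G. Proof of Theorem 3.6

Put $J=\lfloor(2s+K)^{-1}\log_2N\rfloor$. Then
$$\Sigma_N:=\sqrt N\sum_{j=0}^J2^{j(K/2-s)}\asymp\rho_N,\qquad N2^{-2Js}=O(\rho_N).$$
Let $U$ be the uniform law on $[0,1]^K$. Let $\zeta\not\equiv0$ be smooth with compact support in $(0,1)$. For an integer $p\ge1$, put $\psi(y)=\prod_k\zeta^{(p)}(y_k)$. This function integrates to zero in each coordinate.

**Part 1.** We average over random signs, as in Ingster (1993). Take $p=1$. For $0\le j\le J$ and $v\in\{0,\dots,2^j-1\}^K$, choose signs $\sigma_{jv}$ and put
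$$\ell_\sigma(y)=a\sum_{j,v}\sigma_{jv}2^{-js}\psi(2^jy-v),\qquad P_\sigma\propto e^{\ell_\sigma}U.$$
The bumps at each scale have disjoint supports. Hence $\|\ell_\sigma\|_\infty\le Ca$ and
$$\|\nabla_u^r\ell_\sigma\|_\infty\le Ca\sum_j2^{-js}\min(1,2^j|u|)^r\le Ca|u|^s.$$
For a small fixed $a$, every $P_\sigma$ lies in $\mathcal P_s$ and satisfies Lemma 2.1(4) with $M=U$. Put $X_{jv}=\sum_n\psi(2^j\mathbf Y(n)-v)$. Averaging (6) over $\sigma$ gives
$$\max_\sigma e^{\Delta_N(P_\sigma)}\ge E_U\Big[\varphi\prod_{j,v}\cosh(a2^{-js}X_{jv})\Big].$$

Let $n_j=N2^{-jK}$, so that $\min_jn_j\to\infty$. Call $(j,v)$ *bad* if $|X_{jv}|\le\eta\sqrt{n_j}$. By the Berry–Esseen theorem, this has probability at most $C(\eta+n_j^{-1/2})$. For a small fixed $\eta$ and large $N$, that is below $(1-\alpha)/4$.

Give $(j,v)$ the weight $t_j=2^{-js}\sqrt{n_j}\ge1$. The total weight is $\Sigma_N$. By Markov's inequality, the bad indices carry more than half of it with probability at most $(1-\alpha)/2$. For every index that is not bad, convexity gives $\log\cosh(a2^{-js}X_{jv})\ge t_j\log\cosh(a\eta)$. Since $E_U\varphi\ge1-\alpha$,
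$$\max_\sigma\Delta_N(P_\sigma)\ge\tfrac12\Sigma_N\log\cosh(a\eta)+\log\tfrac{1-\alpha}2 .$$

**Part 2.** Choose $a_0>0$ such that $w$ is bounded below on $[-a_0,a_0]$. If the Fourier transform of $f$ is supported in $[-a_0/h,a_0/h]^K$, then
$$\|f\|_{\mathcal H_h}^2=C\int\frac{|\widehat f(t)|^2}{\prod_kh\,w(ht_k)}\,dt\le Ch^{-K}\|f\|_2^2. \tag{7}$$
Let $\chi$ be a real Schwartz function of integral one, with Fourier transform supported in $[-a_0,a_0]^K$. For $e^\ell\Lambda\in\mathcal P_s$, consider the Jackson approximation
$$\ell_j=\ell-(-1)^r\int\nabla^r_{2^{-j}u}\ell\ \chi(u)\,du .$$
It is a linear combination of the convolutions $\int\ell(\cdot+i2^{-j}u)\chi(u)\,du$ with $1\le i\le r$. Its Fourier transform is therefore supported in $[-a_02^j,a_02^j]^K$.

The function $\nabla^r_u\ell$ vanishes outside a set of measure $(r+1)3^K$. Hence $\ell-\ell_j=O(2^{-js})$ in both $L^\infty$ and $L^2$.

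Set $\ell_{-1}=0$. By (7), $\ell_j-\ell_{j-1}$ has norm at most $C2^{j(K/2-s)}$ in $\mathcal H_{2^{-j}}$. Apply (3) and Lemma 2.1(3) to the decomposition
$$\ell=\sum_{j=0}^J(\ell_j-\ell_{j-1})+(\ell-\ell_J),$$
with weights $\lambda_{2^{-j}}$ proportional to $2^{j(K/2-s)}$ for $j\le J$ and zero otherwise. Using $D\le2L$ and Lemma 2.2(1), we obtain
$$\Delta_N\le C(\sqrt N+\Sigma_N+N2^{-2Js})\le C\rho_N.$$

**Part 3, upper bound.** Use instead $\ell=\ell_j+(\ell-\ell_j)$, where $2^j\le1/h<2^{j+1}$. The same argument gives
$$\Delta_N\le C\big(\sqrt{Nh^{-K}}+Nh^{2s}\big).$$

**Part 3, lower bound.** There is $c_0\in(0,1]$ such that $c_N\ge c_0$ whenever $N$ is large and $\max_k\|\widehat P_k-U_k\|_h\le N^{-1/2}$. For the permutation test, this follows from Lemma 2.2(2) if $\theta=0$. If $\theta>0$, it follows from Lemma 2.2(3), because $\|U_k\|_h^2\le Ch$.

Let $P$ and $R$ have densities on $[0,1]^K$ with values in $[1/2,2]$. Suppose that $R$ has uniform marginals and $\sqrt Nq_h(R)\le c_0/2$. We claim that
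$$\log\beta_N(P)\ge-NH(R|P)-C\big(\sqrt N+h^{-K}\log N\big). \tag{8}$$

Let $m=\lceil C_1/h\rceil$. Cut the cube into $m$ slabs along the first axis, each slab into $m$ pieces along the second axis, and so on. Each time, place the $i$-th cut within $1/(4m)$ of $i/m$. Moving a cut across this window sweeps an $R$-mass of at least $\frac12(2m)^{-K}$. This exceeds $1/N$ for large $N$, because $\theta<1/K$. We can therefore make every mass a multiple of $1/N$.

Let $B$ be the event that each of the $m^K$ boxes contains exactly its expected number of points under $R$. This is a most likely vector of counts, so $R^N(B)\ge(N+1)^{-m^K}$.

Under $R^N(\cdot\mid B)$, $\widehat P$ is distributed as the empirical law of independent points, each confined to one box, and its mean is $R$. Take $C_1$ so large that $\|\delta_x-\delta_y\|_h$ and all the $\|\delta_{x_k}-\delta_{y_k}\|_h$ are at most $c_0/(8K+8)$ within each box. By Markov's inequality, with conditional probability at least $3/4$,
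$$\sqrt N\Big(\|\widehat P-R\|_h+\sum_k\|\widehat P_k-U_k\|_h\Big)\le c_0/2 .$$
By (1), such samples are accepted. By Chebyshev's inequality, $\log(dR^N/dP^N)\le NH(R|P)+C\sqrt N$ also holds with conditional probability at least $3/4$. Changing measure on the intersection proves (8).

We now choose the alternatives. For an integer $n\ge1$, put $\psi_n(y)=\sum_{v\in\{0,\dots,n-1\}^K}\psi(ny-v)$. For a small fixed $a$, depending on $p$, and $0<t\le an^{-s}/2$, take
$$P\propto\exp(an^{-s}\psi_n)\,U\in\mathcal P_s,\qquad R=(1+t\psi_n)U .$$
Lemma 2.1(4) and the bound $H(R|U)\le t^2\|\psi\|_2^2$ give
$$D(P)-H(R|P)\ge\tfrac12an^{-s}t\,\|\psi\|_2^2 .$$
Each factor of $\psi_n$ is $n^{-p}$ times the $p$-th derivative of a function with $L^2$ norm $\|\zeta\|_2$. Both $w(u)$ and $u^{2p}w(u)$ are bounded, so Plancherel's formula gives
$$q_h(R)\le Cth^{K/2}\min\{1,(nh)^{-pK}\}.$$

If $1-2s\theta\le(1+K\theta)/2$, then $\theta>0$. Take $n=1$ and $t=c'(Nh^K)^{-1/2}$ with $c'$ small. The error term in (8) is $o(\sqrt{Nh^{-K}})$, so $\Delta_N(P)$ is at least a constant times $N^{(1+K\theta)/2}$.

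Otherwise, take any $\eta>0$ with $1-2s(\theta+\eta)>(1+K\theta)/2$. Choose $p\ge1/\eta$, $n=\lceil N^{\theta+\eta}\rceil$ and $t=an^{-s}/2$. Then $q_h(R)=O(N^{-K})$, and (8) gives $\Delta_N(P)\ge c'N^{1-2s(\theta+\eta)}$ for large $N$. Since $\eta$ can be arbitrarily small, the proof is complete. ∎
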